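# Tensor Recovery from Logarithmically Many Local Measurements per Slice

Claude

*Autonomous unpublished manuscript*

## Abstract

In local tensor compressed sensing, each lateral slice of an $n_1\times n_2\times n_3$ tensor is measured separately. A general tensor of tubal rank $r$ needs $m\ge rn_3$ measurements of every slice. We study the tensors that motivate tubal rank, in which each slice is a sum of $r$ unknown templates at unknown cyclic shifts. For well-conditioned templates in random relative motion, we give a polynomial-time algorithm that uses only $m=\mathcal O(r\log(n_1n_2n_3))$ measurements per slice. Recovery is exact without noise and stable with noise as strong as the signal. For bounded $r$, the algorithm needs $\tilde{\mathcal O}(n_1n_3^2+n_3^{5/2})$ slices. In the noisy model, we prove that both terms are necessary for low-degree polynomial estimators, although exhaustive search needs only $\mathcal O(n_1n_3)$ slices.

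## 1 Introduction

Wu, Sun and Fan (2024) introduced local tensor compressed sensing (TCS) for data that cannot be sensed all at once, such as a streamed video. Write $x_i\in\mathbb R^{n_1n_3}$ for the $i$-th lateral slice, or *frame*, of $\mathcal X^\star\in\mathbb R^{n_1\times n_2\times n_3}$. One observes

$$y_{ij}=\langle a_{ij},x_i\rangle+\sigma\zeta_{ij},\qquad i\in[n_2],\ j\in[m],\tag{1}$$

where the $a_{ij}$ are known Gaussian vectors and the $\zeta_{ij}$ are noise. Their model has $\sigma=0$. They assume low tubal rank, partly because the t-product models spatial shifts.

The scarce resource in this setting is $m$, since a frame must be measured before it changes. Their Corollary 2 asks for only $\max\{\log n_2,r\log n_3\}$ measurements per slice in each iteration. This cannot suffice as stated, because their least-squares step inverts an $rn_3\times rn_3$ matrix whose rank is at most the number of measurements. The obstacle affects every method. If $m<rn_3$, any slice can be changed within the tensor column space without changing the data.

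A video that really consists of shifting objects has more structure.

**Definition 1 (Shifting tensor).** $\mathcal X^\star$ is a shifting tensor with templates $u_1,\dots,u_r\in\mathbb R^{n_1\times n_3}$ if

$$x_i=\sum_{l=1}^r S^{\tau_{il}}u_l,\qquad \tau_{il}\in\mathbb Z_{n_3},\tag{2}$$

where $S$ is the cyclic shift along the third mode. Equivalently, $\mathcal X^\star=\mathcal U*\mathcal V$, where the templates are the lateral slices of $\mathcal U$ and every tube of $\mathcal V$ is a unit impulse.

Given the templates, a frame is described by $r\log_2n_3$ bits. However, the templates are unknown, and so few measurements reveal almost nothing about a frame on its own. This leads to the question:

> *Does a budget of about $r\log n_3$ measurements per slice suffice for shifting tensors, and how many slices does an efficient method then need?*

Our contributions are the following.

- We give an algorithm, **Shift-Align**, that finds all shifts from $\mathcal O(r\log(n_1n_2n_3))$ measurements per slice. Its running time is polynomial in all dimensions, including $r$. When $\sigma=0$, it returns $\mathcal X^\star$ exactly.
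- For bounded $r$ and $m\le n_3^{1/3}$, it needs $n_1n_3^2/m^2+n_3^{5/2}/m^3$ slices, up to one logarithm.
- We prove a lower bound for low-degree polynomials that matches both terms, up to logarithms, at constant signal-to-noise ratio. The first term is also matched in its dependence on $r$.
- We show that exhaustive search attains small constant relative error from $\mathcal O(rn_1n_3/m)$ slices. The lower bound is therefore not a statistical limitation.

## 2 Related Work

**Sensing from Local Measurements.** Column-wise sensing of low-rank matrices was studied by Nayer and Vaswani (2023), Vaswani (2024) and Lee et al. (2023). Like Wu, Sun and Fan (2024), these works use more measurements per column than the dimension of the column space. With fewer, second moments still reveal that space (Azizyan, Krishnamurthy and Singh 2018; Niu et al. 2024), but not the columns. Blind compressed sensing (Gleichman and Eldar 2011) and compressive multichannel deconvolution (Mulleti, Lee and Eldar 2020) give identifiability conditions for related sparse models.

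**Alignment and Mixtures.** For $r=1$, model (2) is a compressive form of multireference alignment, where third moments are the standard tool (Bendory et al. 2018; Perry et al. 2019; Dou, Fan and Zhou 2024). Estimating every bispectrum entry accurately would cost about $n_3^3/m^3$ frames here, and we save a factor $\sqrt{n_3}$. Romanov, Bendory and Ordentlich (2021) showed that a logarithmic signal-to-noise ratio makes alignment statistically easy, using an inefficient estimator.

Model (2) is also a mixed linear regression with $n_3^r$ components. General methods (Yi, Caramanis and Sanghavi 2016; Kong et al. 2020) cost at least polynomially in that number. Thus, for $r=1$ our contribution is the sharp exponents, and for growing $r$ it is also polynomial time.

**Tools.** Whitening followed by orthogonal tensor decomposition is standard (Anandkumar et al. 2014). Huang and Anandkumar (2015) used third cumulants for convolutional dictionaries. The operator (5) below comes from tensor PCA (Hopkins, Shi and Steurer 2015). Rounding by spectral constraints and Gaussian contractions follows Ma, Shi and Steurer (2016) and Schramm and Steurer (2017). Our lower bound uses the cumulant inequality of Schramm and Wein (2022), which Even, Giraud and Verzelen (2024) applied to clustering.

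## 3 Preliminaries

### Notations

Put $L=n_3$, $N=n_1n_3$ and $R=rn_3$. We write $\|\cdot\|$ for Euclidean and operator norms, and $\circ$ for the entrywise product. Linear maps on matrices carry the operator norm induced by $\|\cdot\|_F$. For a third-order array $T$, let $T_a=T(a,:,:)$, and let $T[F]$ be the vector obtained by contracting two modes of $T$ with a matrix $F$.

We fix a small absolute constant $\epsilon>0$. Constants in $O(\epsilon)$ do not depend on it, while $c$, $C$ and $\lesssim$ may. The notation $\tilde{\mathcal O}$ hides logarithms.

### Fourier Blocks and Robust Means

For $x\in\mathbb R^{kL}$, let $x(\omega)\in\mathbb C^k$, $\omega\in\mathbb Z_L$, be its unitary Fourier coefficients along the third mode. A matrix $B$ that commutes with $S$ is block circulant, and it acts by $(Bx)(\omega)=B_\omega x(\omega)$. The projector $J=I-\frac1L\sum_sS^s$ removes the zero frequency.

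Let $U=\mathrm{bcirc}(\mathcal U)\in\mathbb R^{N\times R}$. Its columns are the vectors $S^\tau u_l$, indexed by $p=(l,\tau)$. Then $x_i=Uv_i$, where $v_i=\sum_le_{(l,\tau_{il})}$.

The *robust mean* of i.i.d. random matrices is the estimator of Minsker (2018), recalled in Lemma 6. It is accurate in operator norm under a second-moment bound alone.

## 4 Algorithms and Theoretical Results

**Assumption 1.** We have $\|U\|\le2$, and $\sigma_r(U_\omega)\ge1/\kappa$ for all $\omega\ne0$, where $\kappa\ge1$.

**Assumption 2.** The shifts $\tau_{i1}$ are arbitrary and fixed. The differences $\tau_{il}-\tau_{i1}$, $l\ge2$, are independent and uniform.

**Assumption 3.** The $a_{ij}$ and $\zeta_{ij}$ are standard Gaussian, independent of each other and of the shifts, and $\sigma^2\le r$.

Assumption 1 bounds the tensor condition number of $\mathcal U$ away from the zero frequency. Assumption 2 is empty when $r=1$. Replacing $a_{ij}$ by $S^{t_i}a_{ij}$, for independent uniform $t_i$, replaces $x_i$ by $S^{t_i}x_i$. We may therefore take **all** $\tau_{il}$ to be independent and uniform.

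Theorems 1–3 use these assumptions and the budget

$$C\kappa^2r\log(n_1n_2n_3)\le m\le n_3.\tag{3}$$

Split the measurements of each frame into four groups of size $m'=\lfloor m/4\rfloor$, and form

$$w_i^{(k)}=\frac1{m'}\sum_{j\in\text{group }k}y_{ij}a_{ij},\qquad k=1,2,3,4.$$

Stages I and II use only the first three groups, and each of their estimation steps uses fresh frames.

### Stage I: Spectral Whitening

The routine **Whiten** takes pairs $(w,w')$ and computes the symmetrized robust mean $\hat\Sigma$ of

$$Y=\sum_{s\in\mathbb Z_L}S^sJw\,w'^\top JS^{-s}.$$

For $\omega\ne0$, let $(W_\omega,\Lambda_\omega)$ be the top $r$ eigenpairs of $\hat\Sigma_\omega$, chosen conjugate symmetric in $\omega$. The output is the real matrix with Fourier blocks $\Lambda_\omega^{-1/2}W_\omega^*$ and with zero block at $\omega=0$.

Apply Whiten to the pairs $(w_i^{(1)},w_i^{(2)})$ to obtain $B_1$. Apply it again to $(B_1w_i^{(1)},B_1w_i^{(2)})$ to obtain $B_2$. Put $B=B_2B_1$ and $Q=BU$.

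**Theorem 1.** *Suppose Stage I uses $C\kappa^4(n_1+r^2)R^2m^{-2}\log N$ frames. With probability at least $1-N^{-11}$, we have $\|B\|\le8\kappa$, and some orthogonal matrix $O$ commuting with $S$ satisfies*

$$\|Q-OJ\|\le\epsilon/\sqrt r.\tag{4}$$

The whitened shifts of the templates are thus close to the orthonormal columns $o_p$ of $O$. Second moments carry no information about which basis this is.

### Stage II: Template Separation

Put $z_i^{(k)}=Bw_i^{(k)}$. From a batch of $n_b=\lceil Cr^2R^{3/2}(1+\kappa^6R/m^3)\rceil$ frames, form

$$\hat T=\frac1{n_b}\sum_i\sum_{s\in\mathbb Z_L}S^sz_i^{(1)}\otimes S^sz_i^{(2)}\otimes S^sz_i^{(3)}.$$

Its mean is $T=\sum_pq_p^{\otimes3}$, where the $q_p$ are the columns of $Q$. At this batch size, the error in $\hat T$ can be much larger than $T$ in Frobenius norm. We therefore combine two independent batches into a linear map on $R\times R$ matrices:

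$$\hat\Phi(M)=\sum_{a=1}^R\hat T_aM\hat T_a'^{\top}.\tag{5}$$

Let $\tilde\Phi$ be the robust mean of $C\log N$ copies of $\hat\Phi$. With $E_{ab}$ the matrix units, let $\Psi$ solve, to accuracy $\epsilon$, the semidefinite program

$$\min_\Psi\|\Psi-\tilde\Phi\|\quad\text{s.t.}\quad\sum_{a,b}\Psi(E_{ab})\Psi(E_{ab})^\top\preceq I,\quad\sum_{a,b}\Psi(E_{ab})^\top\Psi(E_{ab})\preceq I.\tag{6}$$

Steps 3–5 of Algorithm 1 round $\Psi$ to one filter per template.

> **Algorithm 1: Shift-Align**
>
> *Input:* the measurements, $r$ and $\kappa$.
>
> 1. Compute $B$ by Stage I.
> 2. Compute $\Psi$ by (5) and (6).
> 3. Draw $R^C\log N$ standard Gaussian matrices $\Gamma$. For each, take a top left singular vector $g$ of $\Psi(\Gamma)$.
> 4. Form $C\log N$ fresh copies of $\hat T$. For each $g$, let $h$ be one of the vectors $\hat T[gg^\top]$ that lies within $2\epsilon/\sqrt r$ of more than half of them. Keep $h$ if $\|h\|\ge0.99$.
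> 5. Identify $h$ with $h'$ when $\max_s\langle h,S^sh'\rangle>1/2$. Choose representatives $h_1,\dots,h_r$.
> 6. For every frame, set $\hat\tau_{il}=\arg\max_\tau\langle z_i^{(4)},S^\tau h_l\rangle$.
> 7. With these shifts fixed, fit the templates to all measurements by linear least squares.
>
> *Output:* the fitted tensor $\hat{\mathcal X}$.

**Theorem 2.** *Suppose the conclusion of Theorem 1 holds. With probability at least $1-N^{-11}$, Step 5 returns exactly $r$ filters, and after relabeling there are offsets $s_1,\dots,s_r$ such that*

$$\big|\langle Bx,S^\tau h_l\rangle-\mathbf 1\{\tau_l=\tau+s_l\}\big|\le0.1\tag{7}$$

*for all $l$, all $\tau$, and every possible frame $x=\sum_kS^{\tau_k}u_k$.*

### Stage III: Alignment and Least Squares

By (7), locating the templates in a frame reduces to estimating $R$ linear functionals to constant accuracy. A logarithmic budget suffices for this. Once the shifts are known, model (1) is linear in the templates.

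**Theorem 3.** *Suppose (3) holds and*

$$n_2\ge C\left(\frac{\kappa^4n_1R^2}{m^2}+\frac{\kappa^6r^2R^{5/2}}{m^3}+r^2R^{3/2}\right)\log N.\tag{8}$$

*Algorithm 1 runs in time polynomial in $n_1n_2n_3$. With probability at least $1-N^{-10}$, it finds all shifts, up to relabeling and one offset per template, and*

$$\|\hat{\mathcal X}-\mathcal X^\star\|_F^2\le C\sigma^2rN/m.$$

*In particular, $\hat{\mathcal X}=\mathcal X^\star$ when $\sigma=0$.*

The third term of (8) is at most the second when $m\le R^{1/3}$.

For bounded $\kappa$ and polynomially related dimensions, the budget (3) has optimal order at $\sigma^2=r$. Even with known templates, a measurement then carries at most $\frac12\log5$ nats about the shifts in its frame. Fano's inequality forces $m\gtrsim r\log n_3$ for any method that finds the shifts.

### Limits of Efficient Recovery

Let $L$ be an odd prime. A *random-phase template* on a given set of rows is a real unit vector supported on those rows and on the nonzero frequencies. Its Fourier coefficients there have equal modulus and independent uniform phases, subject to conjugate symmetry. Take independent uniform shifts and independent templates from one of two priors:

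- **(a)** every template uses all $n_1$ rows;
- **(b)** template $l$ uses row $l$ only.

Prior (b) always satisfies Assumption 1 with $\kappa=1$. If $n_1\ge Cr$, prior (a) satisfies it with $\kappa=2$ and probability at least $1-Le^{-cn_1}$, by the standard singular value bound for matrices with independent sub-Gaussian entries.

**Theorem 4.** *Let $\sigma>0$ and $D\ge1$. Suppose that*

$$n_2+n_3\le(2D)^{-C}\,\frac{\sigma^4n_1n_3^2}{m^2}\ \text{ under (a)},\qquad\text{or}\qquad n_2+n_3\le(2D)^{-C}\,\frac{\sigma^6n_3^{5/2}}{m^3}\ \text{ under (b)}.$$

*Put $M=n_1(L-1)$ under (a), and $M=L-1$ under (b). Then every vector-valued polynomial $f$ of degree at most $D$ in the data $(a_{ij},y_{ij})$ satisfies*

$$\mathbb E\|f-x_1\|^2\ge\Big(1-\frac{Crm}{\sigma^2M}\Big)\,\mathbb E\|x_1\|^2.$$

At $\sigma^2=r$, the first threshold is $n_1R^2/m^2$ up to the factor in $D$, which is the first term of (8). Below it, polynomials capture only a fraction $\mathcal O(m/N)$ of a frame's energy, the same order that one frame's measurements give on their own.

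Far fewer frames suffice when computation is unrestricted.

**Theorem 5.** *Let $\|U\|\le2$, let Assumption 3 hold, and let $0<\delta<1$. Suppose $m\ge C\delta^{-2}r\log n_3$ and $mn_2\ge C\delta^{-2}\log(2/\delta)\,rN$. For arbitrary fixed shifts, exhaustive least squares over a finite set attains $\|\hat{\mathcal X}-\mathcal X^\star\|_F^2\le3\delta rn_2$ with probability at least $1-e^{-rN}$.*

Using prior (a) when $n_1\ge\sqrt{n_3}$ and prior (b) otherwise gives the following answer to our question.

**Corollary 1.** *Let $r$ and $\kappa\ge2$ be fixed, and let $n_3\to\infty$ through primes. Take $n_1,n_2\le n_3^{\mathcal O(1)}$, $\sigma^2=r$ and $m=\lceil C\log n_3\rceil$, with $C$ sufficiently large. Put $n^\star=n_1n_3^2+n_3^{5/2}$.*

1. *Algorithm 1 succeeds with $\tilde{\mathcal O}(n^\star)$ frames.*
2. *Under one of the two priors, polynomials of polylogarithmic degree have relative error $1-o(1)$ when $n_2\le n^\star/\mathrm{polylog}(n_3)$.*
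3. *Exhaustive search attains relative error $0.01$ with $\mathcal O(n_1n_3)$ frames.*

## 5 Conclusion

A logarithmic per-slice budget is impossible for general tensors of low tubal rank, but it is achievable in polynomial time for shifting tensors. For bounded $r$, the number of frames we use matches a low-degree lower bound up to logarithms.

Several limitations remain. Theorem 4 requires noise and concerns polynomials, so it does not exclude every efficient algorithm. For growing $r$, its second threshold is smaller than the second term of (8) by a factor $r^{3/2}$. Step 3 has a large, unoptimized exponent, and we report no experiments. Varying amplitudes and correlated motion of several templates are not covered.

# Supplementary Materials

Section A discusses the results. Sections B–F prove Theorems 1–5, and Section G states the cited inequalities.

## A Discussion of the Results

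### Comparison

The table takes $r$ and $\kappa$ bounded and the dimensions polynomially related. Logarithms are suppressed in the last column.

| Method | Tensors | Measurements per slice | Slices |
|---|---|---|---|
| Wu, Sun and Fan (2024), total bound as stated | incoherent, low tubal rank | $n_3\log n_3$ | $n_1$ |
| Exhaustive search | shifting | $\log n_3$ | $n_1n_3$ |
| Shift-Align | shifting | $\log n_3$ | $n_1n_3^2+n_3^{5/2}$ |
| Low-degree lower bound, with noise | shifting | $\log n_3$ | $n_1n_3^2+n_3^{5/2}$ |

### Intuition for the Two Terms

The following heuristic, for $r=1$, is not used in the proofs. Each frequency contains a spike of variance $1/L$ in dimension $n_1$, under noise of variance $1/m$. Finding it takes $n_1L^2/m^2$ frames and leaves one unknown phase per frequency.

Third moments give about $L^2$ equations in these $L$ phases, each with signal-to-noise ratio $n_2m^3/L^3$. As for random equations in three variables, efficient methods need a total signal-to-noise ratio of $L^{3/2}$. This gives $n_2\approx L^{5/2}/m^3$.

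## B Proof of Theorem 1

We first record the moments of one frame.

**Lemma 1.** *Given $v$, the vectors $w^{(k)}$ are i.i.d. with mean $Uv$ and covariance at most $\varsigma^2I$, where $\varsigma^2=9r/m'$. Moreover,*

$$\mathbb E(Jv)(Jv)^\top=J/L,\qquad\mathbb E(Jv)^{\otimes3}=\frac1L\sum_p(Je_p)^{\otimes3}.$$

*Proof.* Given $x$, the vector $ya$ has mean $x$ and covariance $(\|x\|^2+\sigma^2)I+xx^\top$, and $\|x\|^2\le4r$. The vector $Jv$ is a sum of $r$ independent centered vectors, of which the $l$-th is uniform on $\{Je_{(l,\tau)}\}_\tau$. Their second and third moments add. ∎

The next lemma covers both calls of Whiten.

**Lemma 2.** *Let $U'\in\mathbb R^{kL\times R}$ be block circulant and satisfy Assumption 1 with parameter $\kappa'$, where $r\le k\le n_1$. Given $v$, let $w,w'$ be i.i.d. with mean $U'v$ and covariance at most $s^2I$, where $Ls^2\ge1$. Let $\eta\le1/4$. From $C\kappa'^4kL^2s^4\eta^{-2}\log N$ frames, with probability at least $1-N^{-12}$, Whiten returns $B'$ with*

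$$\|B'\|\le2\kappa',\qquad\|B'U'-OJ\|\le2\eta,$$

*for some orthogonal $O$ commuting with $S$.*

*Proof.* Lemma 1 gives $\mathbb EY=U'JU'^\top$. For $\omega\neq0$ we have $Y_\omega=L\,w(\omega)w'(\omega)^*$. The vector $x=U'v$ satisfies $\|x(\omega)\|^2\le4r/L$ and $\mathbb E\,x(\omega)x(\omega)^*\preceq4I/L$. Conditioning on $v$ gives

$$\|\mathbb EY_\omega Y_\omega^*\|\le(4r+kLs^2)(4+Ls^2)\le25kL^2s^4.$$

The same bound holds for $\mathbb EY_\omega^*Y_\omega$. By Lemma 6, $\|\hat\Sigma-U'JU'^\top\|\le\eta/\kappa'^2$ with the stated probability. Also $\hat\Sigma$ commutes with $S$, because every $Y$ does.

For $\omega\ne0$, Weyl's inequality gives $\|B'_\omega\|^2\le\kappa'^2/(1-\eta)$. Since $B'_\omega\hat\Sigma_\omega B_\omega'^*=I$,

$$\|(B'_\omega U'_\omega)(B'_\omega U'_\omega)^*-I\|\le\frac\eta{1-\eta}\le2\eta.$$

Take $O_\omega$ to be the unitary polar factor of $B'_\omega U'_\omega$, and take $O_0=I$. These blocks are conjugate symmetric, so $O$ is real. ∎

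*Proof of Theorem 1.* Apply Lemma 2 to $U$ with $s=\varsigma$ and $\eta=1/4$. Then $\|B_1\|\le2\kappa$, and $B_1U$ satisfies Assumption 1 with parameter $2$. Apply the lemma again to $B_1U$, with $k=r$, $s=2\kappa\varsigma$ and $\eta=\epsilon/(2\sqrt r)$. Since $L\varsigma^2\asymp R/m$, the two frame counts add to the stated one. ∎

## C Proof of Theorem 2

Condition on $B$. Condition (3) makes $L/r$ larger than any required constant. In particular, $L^{-1/2}\le\epsilon$, so (4) gives $\|q_p-o_p\|\le2\epsilon$. Since $Q=QJ$, Lemma 1 gives $\mathbb E\hat T=T$.

The first lemma measures the gain from averaging over shifts.

**Lemma 3.** *Let $\Delta=\hat T-T$ and $\beta=R^{-1/2}$. For every fixed matrix $F$, contracted with any two modes, $\mathbb E\|\Delta[F]\|^2\le\beta\|F\|_F^2$.*

*Proof.* Put $b=Qv$ and $s^2=64\kappa^2\varsigma^2$, which is at most $1$ by (3). Then $\|b\|^2\le2r$ and $\mathbb Ebb^\top\preceq2I/L$.

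The second-moment matrix of $z^{(1)}\otimes z^{(2)}\otimes z^{(3)}$ is at most $\mathbb E(bb^\top+s^2I)^{\otimes3}$. Expand this product. In each term containing $bb^\top$, keep one such factor and bound the others by $2rI$. The matrix is then at most $\nu I$, where $\nu=s^6+56r^2/L$.

By independence of the frames,

$$\mathbb E\|\Delta[F]\|^2\le\frac\nu{n_b}\sum_{a=1}^R\Big\|\sum_t(S^t)^{\otimes3}(e_a\otimes F)\Big\|^2=\frac{\nu L}{n_b}\sum_t\operatorname{tr}(S^t)\,\langle F,(S^t)^{\otimes2}F\rangle.$$

On $\mathbb R^R$ we have $\operatorname{tr}(S^t)=R\cdot\mathbf 1\{t=0\}$. The right side therefore equals $\nu LR\|F\|_F^2/n_b$. The batch size was chosen so that $n_b\ge\nu LR^{3/2}$. ∎

Let $P(M)=\sum_p\langle o_p,Mo_p\rangle\,o_po_p^\top$ be the projector onto matrices that are diagonal in the basis $(o_p)$.

**Lemma 4.** *With probability at least $1-N^{-12}$, $\|\Psi-P\|=O(\epsilon)$.*

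*Proof.* **Mean.** With $G=Q^\top Q$, the mean of $\hat\Phi$ is

$$\Phi(M)=\sum_aT_aMT_a=Q\big(G\circ(Q^\top MQ)\big)Q^\top.$$

Since $O$ commutes with $J$, we may rotate coordinates and take $O=I$. All entries of $G-I$ are $O(\epsilon)$, so entrywise multiplication by $G$ is within $O(\epsilon)$ of $P$. By (4), $\Phi$ is then within $O(\epsilon)$ of $\mathcal JP\mathcal J$, where $\mathcal J(M)=JMJ$.

For diagonal $M$, we have $\|(I-J)M\|_F=L^{-1/2}\|M\|_F$. Hence $\|\mathcal JP-P\|\le2L^{-1/2}$, and so $\|\Phi-P\|=O(\epsilon)$.

**Second moment.** Let $\Delta,\Delta'$ be the errors of the two batches. Applying Lemma 3 to each row in the first case, and to each column in the second, gives

$$\mathbb E\Big\|\sum_aF_a\Delta_a'^\top\Big\|_F^2\le\beta\sum_a\|F_a\|_F^2,\qquad\mathbb E\sum_a\|\Delta_aM\|_F^2\le\beta R\|M\|_F^2$$

for fixed $F_a$ and $M$. Also $\sum_aT_a^2=Q(G\circ G)Q^\top\preceq2I$. Now expand

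$$\hat\Phi(M)-\Phi(M)=\sum_a\Delta_aMT_a+\sum_aT_aM\Delta_a'^\top+\sum_a\Delta_aM\Delta_a'^\top.$$

Each of the first two sums has second moment at most $2\beta\|M\|_F^2$. Conditioning on $\Delta$, the third has second moment at most $\beta^2R\|M\|_F^2=\|M\|_F^2$. Thus $\|\mathbb E\hat\Phi^*\hat\Phi\|\le C$.

Exchanging $z^{(2)}$ and $z^{(3)}$ shows that $\hat\Phi^*$ has the same law as $\hat\Phi$. Lemma 6 now gives $\|\tilde\Phi-\Phi\|\le\epsilon$ with the stated probability.

**Projection.** The sums in (6) do not depend on the orthonormal basis of matrices used. In the basis $o_po_{p'}^\top$, both sums equal $I$ when $\Psi=P$. Hence $P$ is feasible, and $\|\Psi-P\|\le2\|\tilde\Phi-P\|+\epsilon=O(\epsilon)$. ∎

*Proof of Theorem 2.* **Every basis vector is found.** Fix $p$ and write $\Gamma=\gamma\,o_po_p^\top+\Gamma_\perp$, where $\gamma\sim\mathcal N(0,1)$ is independent of $\Gamma_\perp$. The constraints in (6) and Lemma 7(i) give $\mathbb E\|\Psi(\Gamma_\perp)\|\le\sqrt{2\log2R}$.

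By Markov's inequality and the Gaussian tail, with probability at least $R^{-C}$ we have both

$$\|\Psi(\Gamma_\perp)\|\le2\sqrt{2\log2R}\qquad\text{and}\qquad\gamma\ge2\epsilon^{-1}\sqrt{2\log2R}.$$

Lemma 4 then gives $\|\Psi(\Gamma)/\gamma-o_po_p^\top\|=O(\epsilon)$. By Wedin's theorem, $g$ is within $O(\epsilon)$ of $\pm o_p$. With probability at least $1-N^{-12}$, Step 3 produces such a candidate for every $p$.

**Step 4 is accurate.** For a candidate $g$, put $\lambda_p=\langle g,q_p\rangle^2$. Then $T[gg^\top]=Q\lambda$ and $\|\lambda\|_1\le1+O(\epsilon)$.

By Lemma 3, one batch errs by more than $\epsilon/\sqrt r$ with probability at most $\epsilon^{-2}\sqrt{r/L}\le0.1$. By Hoeffding's inequality and a union bound, with probability at least $1-N^{-12}$, a majority of the batches are this accurate for every candidate. On that event $h$ exists, and

$$\|h-Q\lambda\|\le3\epsilon/\sqrt r.\tag{9}$$

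**Step 4 keeps the right candidates.** If $g$ is within $O(\epsilon)$ of $\pm o_p$, then $\|\lambda-e_p\|_1=O(\epsilon)$, so $h$ is kept.

Conversely, a kept $h$ has $\|\lambda\|_2\ge0.99-O(\epsilon)$. Hence $\|\lambda\|_\infty\ge\|\lambda\|_2^2/\|\lambda\|_1\ge0.98-O(\epsilon)$. For some $p$, it follows that

$$\|\lambda-e_p\|_1\le0.05,\qquad\|h-o_p\|\le0.1.\tag{10}$$

The $o_p$ are orthonormal and form $r$ orbits under $S$. Step 5 therefore returns one filter $h_l$ per orbit, with associated index $p=(l,s_l)$.

**The filters locate the templates.** Let $x=Uv$ be any frame, so that $\|v\|=\sqrt r$. By (4) and (9),

$$\langle Qv,S^\tau h_l\rangle=v^\top JS^\tau\lambda+O(\epsilon)=v^\top S^\tau\lambda-\|\lambda\|_1/L+O(\epsilon).$$

The entries of $v$ lie in $\{0,1\}$. By (10), $v^\top S^\tau\lambda$ is within $0.05$ of the entry of $v$ at $(l,\tau+s_l)$. This proves (7). ∎

## D Proof of Theorem 3

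With $t=\kappa^2/m$, we have $t^2\sqrt R\le(t^3R)^{2/3}\le1+t^3R$. Hence (8) provides enough frames for Stages I and II. Every step consists of linear algebra or a semidefinite program of polynomial size.

**Shifts.** Condition on the shifts and on Stages I and II. The fourth group of measurements is still fresh. Put $f=B^\top S^\tau h_l$, so that $\|f\|\le9\kappa$.

The score $\langle z_i^{(4)},S^\tau h_l\rangle$ is an average of $m'$ independent variables $y_{ij}\langle a_{ij},f\rangle$. They have mean $\langle Bx_i,S^\tau h_l\rangle$ and sub-exponential norm at most $C\kappa\sqrt r$. By Bernstein's inequality, the score deviates by more than $0.3$ with probability at most $2e^{-cm/(\kappa^2r)}$.

By (3), with probability at least $1-N^{-11}$, none of the $n_2R$ scores deviates this much. Then (7) gives $\hat\tau_{il}=\tau_{il}-s_l$ for all $i$ and $l$.

**Least squares.** Relabeling and offsets can be absorbed into the templates. Step 7 therefore minimizes over the linear space

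$$\mathcal L=\{\mathcal D*\mathcal V:\mathcal D\in\mathbb R^{n_1\times r\times n_3}\},\qquad\dim\mathcal L\le rN.$$

This space depends only on the true shifts, so it is independent of the sensing vectors and the noise.

For $\omega\ne0$, the matrices $Lv_i(\omega)v_i(\omega)^*$ have mean $I$ and norm $r$. By Lemma 7(ii), with probability at least $1-N^{-12}$, their sum is at least $n_2I/2$ for every such $\omega$.

Take an element of $\mathcal L$ with frames $d_i=Dv_i$, where $D=\mathrm{bcirc}(\mathcal D)$, and with $\sum_i\|d_i\|^2=1$. For $\omega\neq0$,

$$\|d_i(\omega)\|^2\le\frac rL\|D_\omega\|_F^2\le\frac{2r}{n_2}\sum_k\|d_k(\omega)\|^2.$$

At $\omega=0$, all frames coincide. Summing over $\omega$ gives $\|d_i\|^2\le2r/n_2$.

Bernstein's inequality now shows that $\frac1m\sum_{i,j}\langle a_{ij},d_i\rangle^2$ is within $1/4$ of $1$, except with probability $2e^{-cmn_2/r}$. Since $m\le L$, condition (8) gives $mn_2\ge Cr^2N$. Take a union bound over a $1/4$-net of the unit sphere of $\mathcal L$, of size at most $9^{rN}$. With probability at least $1-e^{-rN}$, the measurement map $\mathcal A$ satisfies

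$$\|\mathcal A(\mathcal Z)\|^2\ge\frac m2\|\mathcal Z\|_F^2\qquad\text{for all }\mathcal Z\in\mathcal L.$$

Finally, $\mathcal A(\hat{\mathcal X}-\mathcal X^\star)$ is the projection of the noise onto $\mathcal A(\mathcal L)$. Its squared norm is at most $C\sigma^2rN$ with probability at least $1-e^{-rN}$. Adding the failure probabilities completes the proof. ∎

## E Proof of Theorem 4

### Reduction to One Template

Fix $l$, and condition on all other templates and their shifts. Subtracting their contribution from $y_{ij}$ is a linear change of the data, so it preserves degrees. It suffices to prove, for $r=1$, that

$$(\mathbb E\langle f,x_1\rangle)^2\le K\,\mathbb E\|f\|^2,\qquad K=\frac{Cm}{\sigma^2M}.\tag{11}$$

Indeed, summing over the templates then gives $\mathbb E\langle f,x_1\rangle\le r\sqrt{K\,\mathbb E\|f\|^2}$ for general $r$. Since $\mathbb E\|x_1\|^2=r$, this implies $\mathbb E\|f-x_1\|^2\ge r-r^2K$.

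### Reduction to Cumulants

Let $r=1$ and $\theta=1/(1+\sigma^2)$. Since $\|x_i\|=1$, the $y_{ij}$ are i.i.d. $\mathcal N(0,1/\theta)$ and independent of $\mathcal X^\star$. Given $y$ and $\mathcal X^\star$, the sensing vectors are independent, and we may write

$$a_{ij}=b_{ij}+\sqrt{1-\theta}\,Z_{ij},\qquad b_{ij}\sim\mathcal N\big(\theta y_{ij}x_i,\ \theta(I-x_ix_i^\top)\big),$$

where the $Z_{ij}$ are independent standard Gaussian vectors. Given $y$, this is an additive Gaussian model, so Lemma 8 applies.

Introduce $c_{ij}=\theta y_{ij}+\mathrm i\sqrt\theta\,\eta_{ij}$, with independent standard Gaussian $\eta_{ij}$. Then

$$\mathbb E\big[e^{\langle\xi,b_{ij}\rangle}\mid y,\mathcal X^\star\big]=e^{\theta\|\xi\|^2/2}\,\mathbb E_\eta\,e^{c_{ij}\langle\xi,x_i\rangle}.$$

The first factor is deterministic. Hence we may replace $b_{ij}$ by $c_{ij}x_i$ in every joint cumulant that contains a coordinate of the target $x_1$.

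Pass to Fourier coordinates, which preserves the sum of squared cumulants. A *mode* $\alpha$ is a supported row together with a nonzero frequency $\omega_\alpha$. Its conjugate $\bar\alpha$ has the same row and the opposite frequency. There are $M$ modes, and

$$x_i(\alpha)=M^{-1/2}\varphi_\alpha\,e^{-2\pi\mathrm i\,\omega_\alpha\tau_i/L},\qquad\varphi_{\bar\alpha}=\overline{\varphi_\alpha},$$

where the $\varphi_\alpha$ are the random phases.

A *configuration* of degree $d$ consists of slots $0,\dots,d$. Slot $0$ has frame $i_0=1$, a mode $\alpha_0$, and variable $Y_0=x_1(\alpha_0)$. Slot $s\ge1$ has indices $(i_s,j_s,\alpha_s)$ and variable $Y_s=c_{i_sj_s}x_{i_s}(\alpha_s)$.

Apply Lemma 8 to each coordinate of $x_1$, conditionally on $y$, and use the Cauchy–Schwarz inequality. Since $\mathbb Ex_1=0$, inequality (11) holds with $K$ replaced by $\sum_{d=1}^DK_d$, where

$$K_d=\frac{(1-\theta)^{-d}}{d!}\sum_{\text{configurations}}\mathbb E_y\big|\mathrm{cum}(Y_0,\dots,Y_d\mid y)\big|^2.$$

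The coefficients in the moment–cumulant formula have total absolute value at most $(d+1)^d$. Also $|c_{ij}|^2\sim\theta\chi_2^2$, so $\mathbb E|c_{ij}|^{2d}=(2\theta)^dd!$. Hölder's inequality, first in $\eta$ and then in $y$, gives

$$\mathbb E_y|\mathrm{cum}|^2\le(d+1)^{2d}M^{-(d+1)}(2\theta)^dd!.\tag{12}$$

### Counting Configurations

Put $g=2$ under prior (a), and $g=3$ under prior (b).

**Lemma 5.** *Consider configurations of degree $d$ that have nonzero cumulant and use exactly $t$ frames other than frame $1$. They exist only if $gt\le d-1$, and their number is at most*

$$(d+1)^{Cd}\,m^d\,M^{(d+1)/2}\,(n_2/L)^t.$$

*Proof.* Rotating one phase $\varphi_\alpha$ preserves the joint law, and so does adding a constant to one shift $\tau_i$. By multilinearity, a nonzero cumulant requires two conditions:

1. Each mode occurs as often as its conjugate.
2. In each frame, the frequencies of the slots sum to zero modulo $L$.

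**Slots per frame.** Frequencies are nonzero, so condition 2 forces at least two slots in every frame used, counting slot $0$.

Under (b), suppose a frame other than frame $1$ has exactly two slots $s,s'$. There is only one row, so $\alpha_{s'}=\bar\alpha_s$. The product $Y_sY_{s'}$ then depends only on that frame's multipliers $c_{ij}$, and is independent of the other slots. Any moment containing exactly one of $Y_s,Y_{s'}$ vanishes on averaging over the frame's shift. Thus all moments factor between $\{s,s'\}$ and the remaining slots, and the cumulant is zero.

Under either prior, it follows that $d+1\ge gt+2$.

**Flows.** There are at most $n_2^t(t+1)^dm^d$ choices of the indices $(i_s,j_s)$. Fix one. By condition 1, the slots can be matched into $e=(d+1)/2$ pairs with conjugate modes. Fix one of the at most $(d+1)^e$ matchings.

The matching defines a multigraph with $e$ edges on the $t+1$ frames. Say it has $k+1$ components, so $k+1\le e$. The rows can be chosen in $(M/(L-1))^e$ ways. By condition 2, the frequencies form a nowhere-zero flow over the field $\mathbb Z_L$. There are at most $L^{e-t+k}$ such flows.

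**Connectivity.** Say that two components *touch* if they have edges with equal or opposite frequencies. If the touching graph is disconnected, the variables split into two families with disjoint frames and disjoint phases. These families are independent, so the cumulant vanishes.

Multiply the frequencies in each component by an independent uniform nonzero element of $\mathbb Z_L$. This permutes the nowhere-zero flows. Two given components now touch with probability at most $2e^2/(L-1)$. This event depends only on the ratio of their multipliers, so such events are independent along the edges of any tree.

There are at most $e^k$ spanning trees on the components. The fraction of flows with a connected touching graph is therefore at most $(2e^3/(L-1))^k$. This cancels the factor $L^k$, up to $(d+1)^{Cd}$. Multiplying the counts proves the lemma. ∎

*Proof of Theorem 4.* Put

$$\rho=\frac m{\sigma^2\sqrt M}\Big(1+\frac{n_2}L\Big)^{1/g}.$$

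Since $\theta/(1-\theta)=\sigma^{-2}$, inequality (12) and Lemma 5 give

$$K_d\le(d+1)^{Cd}\Big(\frac m{\sigma^2}\Big)^dM^{-(d+1)/2}\sum_{t\le(d-1)/g}\Big(\frac{n_2}L\Big)^t\le\frac m{\sigma^2M}\,(d+1)^{C'd}\rho^{d-1}.$$

With its constant chosen large enough, the hypothesis of the theorem gives $\rho\le(2D)^{-2C'-1}$. For $2\le d\le D$, we then have $(d+1)^{C'd}\rho^{d-1}\le2^{-(d-1)}$. Summing over $d$ proves (11). ∎

## F Proof of Theorem 5

Take a $\sqrt\delta$-net of $\{\mathcal U:\|U\|\le2\}$ in the norm $\|U\|$, of size at most $(6/\sqrt\delta)^{rN}$. Combine its elements with all $L^{rn_2}$ choices of shifts. One of the resulting candidates $\mathcal X'$ satisfies $\|\mathcal X'-\mathcal X^\star\|_F^2\le\delta rn_2$.

For any fixed candidate, the residuals $y_{ij}-\langle a_{ij},x_i'\rangle$ are independent centered Gaussians with variance at most $17r$. By Bernstein's inequality, their mean square is within $\delta r$ of $\|\mathcal X'-\mathcal X^\star\|_F^2/n_2+\sigma^2$, except with probability $2e^{-c\delta^2mn_2}$.

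The hypotheses allow a union bound over all candidates. The candidate with the smallest residual therefore has squared error at most $3\delta rn_2$. ∎

## G Technical Lemmas

**Lemma 6** (Minsker 2018). *Let $Y_1,\dots,Y_k$ be i.i.d. symmetric $d\times d$ matrices with $\|\mathbb EY_1^2\|\le V$. Put $\psi(x)=\operatorname{sign}(x)\log(1+|x|+x^2/2)$. For $\eta>0$ and $\vartheta=\eta/V$,*

$$\Pr\Big(\Big\|\frac1{k\vartheta}\sum_i\psi(\vartheta Y_i)-\mathbb EY_1\Big\|>\eta\Big)\le2d\,e^{-k\eta^2/(2V)}.$$

For a nonsymmetric $Y$, apply this estimator to $\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix}$ and keep the upper right block. The variance condition becomes $\|\mathbb EYY^\top\|,\|\mathbb EY^\top Y\|\le V$.

**Lemma 7** (Tropp 2015, Theorems 4.1.1 and 5.1.1).

*(i) Let $M_k$ be $R\times R$ matrices with $\sum_kM_kM_k^\top\preceq I$ and $\sum_kM_k^\top M_k\preceq I$. For independent standard Gaussian $\gamma_k$, we have $\mathbb E\|\sum_k\gamma_kM_k\|\le\sqrt{2\log2R}$.*

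*(ii) Let $X_1,\dots,X_n$ be i.i.d. positive semidefinite $r\times r$ matrices with mean $I$ and norm at most $r$. Then $\sum_iX_i\succeq nI/2$ with probability at least $1-re^{-n/(8r)}$.*

**Lemma 8** (Schramm and Wein 2022, Theorem 2.2). *Let $x$ be a real random variable and $b$ a random vector, both with finite moments of all orders. Let $Z$ be a standard Gaussian vector independent of $(x,b)$. Every polynomial $f$ of degree at most $D$ satisfies*

$$\big(\mathbb E[x\,f(b+Z)]\big)^2\le\mathbb E[f(b+Z)^2]\;\sum_{d=0}^D\frac1{d!}\sum_{s_1,\dots,s_d}\mathrm{cum}(x,b_{s_1},\dots,b_{s_d})^2.$$
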